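# A short proof that Gaussian mean shift is a convergent EM algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carreira-Perpiñán showed that mean shift is an expectation-maximisation (EM) algorithm for the Gaussian kernel, and a generalised EM algorithm for other kernels provided its step raises the EM objective, and deduced that it converges. We obtain both identifications and the ascent property by comparing three sums term by term, and verify the proviso for log-convex kernels. Convergence of the iterates needs more than EM theory, and existing complete proofs for the Gaussian kernel rest on the Łojasiewicz inequality, or on analytic curve selection and Ax's transcendence theorem. We replace these by computing the constant term of one determinant. This shows that Gaussian mean shift converges to a stationary point from every start, for all weights and full covariances. For other twice continuously differentiable kernels that are convex or satisfy the proviso, we prove convergence of the iterates for almost all weights. For the convex ones, convergence to a nondegenerate mode is at least linear.

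**Keywords:** mean shift, EM algorithm, Gaussian mixtures, convergence, Puiseux series

## 1 Mean shift, EM and the convergence problem

Mean-shift clustering moves each point uphill on a density estimate and groups the points that reach the same limit. The clusters are therefore defined only if these limits exist. Our aim is a simple, complete proof of the theorem of Carreira-Perpiñán [6] that identifies the iteration with EM and asserts its convergence.

Take centres $\boldsymbol\mu_1,\dots,\boldsymbol\mu_M\in\mathbb R^D$, positive definite matrices $\boldsymbol\Sigma_m$ and positive weights $\pi_m$ summing to 1. The density is

$$p(\mathbf x)=\sum_{m=1}^M c_mK(d_m(\mathbf x)),\qquad d_m(\mathbf x)=(\mathbf x-\boldsymbol\mu_m)^T\boldsymbol\Sigma_m^{-1}(\mathbf x-\boldsymbol\mu_m),$$

where $c_m=\pi_m/Z_m$ and $Z_m$ normalises component $m$. A *kernel* is a $C^1$ function $K\ge0$ on $[0,\infty)$ that tends to 0 and has $K'<0$ wherever $K>0$. Examples are the Gaussian kernel $e^{-t/2}$ and Student's kernel $(1+t/\alpha)^{-(\alpha+D)/2}$. The Epanechnikov kernel $\max(1-t,0)$, which has a corner, is treated separately in section 4. On $\Omega=\{p>0\}$ put

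$$w_m(\mathbf x)=-2c_mK'(d_m(\mathbf x)),\qquad \mathbf A(\mathbf x)=\sum_m w_m(\mathbf x)\boldsymbol\Sigma_m^{-1},\qquad \mathbf f(\mathbf x)=\mathbf A(\mathbf x)^{-1}\sum_m w_m(\mathbf x)\boldsymbol\Sigma_m^{-1}\boldsymbol\mu_m. \tag{1}$$

*Mean shift* is the iteration $\mathbf x^{(\tau+1)}=\mathbf f(\mathbf x^{(\tau)})$, always started in $\Omega$. The matrix $\mathbf A$ is positive definite and

$$\nabla p(\mathbf x)=\mathbf A(\mathbf x)(\mathbf f(\mathbf x)-\mathbf x), \tag{2}$$

so the fixed points of $\mathbf f$ are the stationary points of $p$ in $\Omega$.

The algorithm goes back to Fukunaga and Hostetler [11], and its ascent property for convex kernels to Comaniciu and Meer [8]. Fashing and Tomasi [10] read the step as the maximisation of a quadratic bound. The EM interpretation, suggested by Williams, appears in [6, 7], and the modal EM algorithm of Li, Ray and Lindsay [14] gives another brief derivation in the Gaussian case. However, EM iterates need not converge [5], so this interpretation leaves a gap [1]. The gap closes if the stationary points are finite in number [15] (see also [16]). A footnote in [6] appeals to Morse theory for their isolation, but Morse theory isolates only the nondegenerate ones.

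Two complete routes are now known for the Gaussian kernel. Yamasaki and Tanaka [22, 23], who work with a common isotropic bandwidth and cover many other kernels, use the Łojasiewicz gradient inequality. Alternatively, a Gaussian mixture does have finitely many stationary points. Wang [20] proved this for equal covariances, and Okuno [17] and Améndola and Rodriguez [2] in general. These proofs extract an analytic arc by the curve selection theorem and apply Ax's functional version of Schanuel's conjecture [3] to it. On either route, the hard step lies inside a substantial quoted theorem.

We prove the following, for arbitrary centres and full covariances. Here $Q$ is the EM objective, defined in section 2.

**Theorem.**

1. *For the Gaussian kernel, mean shift is an EM algorithm with likelihood $p$: the unique maximiser of $Q(\cdot|\mathbf u)$ is $\mathbf f(\mathbf u)$.*
2. *For any kernel, mean shift takes one step of the fixed-point scheme for the M step. It is a generalised EM algorithm under the proviso*
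$$Q(\mathbf f(\mathbf u)|\mathbf u)>Q(\mathbf u|\mathbf u)\quad\text{for all }\mathbf u\in\Omega\text{ with }\mathbf f(\mathbf u)\ne\mathbf u, \tag{G}$$
*which holds for every positive log-convex kernel.*
3. *If (G) holds or $K$ is convex, then $p(\mathbf x^{(\tau)})$ is nondecreasing and convergent, the steps tend to zero, and every accumulation point of the iterates is stationary.*
4. *For the Gaussian kernel and all weights, the iterates converge to a stationary point from every start.*
5. *If $K$ is $C^2$, then for almost all weights every stationary point in $\Omega$ is nondegenerate. For those weights, under the hypothesis of part 3, the iterates converge from every start in $\Omega$. If $K$ is $C^2$ and convex, convergence to a nondegenerate mode is at least linear.*

The requirement that the step raise $Q$ is also made in [6], and we show that it is not automatic. Part 3 is the kind of convergence that generalised EM theory provides. For non-Gaussian kernels with the exceptional weights of part 5, we do not prove that the iterates themselves converge, and we do not replace the method of [22, 23] there.

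The Gaussian proof consists of sections 2 and 4. Its main saving is in part 4, which uses no analytic geometry and no theorem on the transcendence of exponentials. Beyond basic field theory it needs two textbook facts, the Hilbert basis theorem and the Newton–Puiseux theorem. Section 3 proves part 2 and section 5 proves part 5. Appendix A, on which the theorem does not depend, examines the further assertion in [6] that the limit is almost always a mode.

## 2 The Gaussian step as an EM step

We use the model of [6, 7]. Translate the mixture by $-\mathbf v$, treat $\mathbf v$ as the parameter, and observe a single point at the origin with its component label $m$ missing. The complete-data likelihood is $c_mK(d_m(\mathbf v))$, and the likelihood is $p(\mathbf v)$.

**E step.** At the current parameter $\mathbf u\in\Omega$ the label has posterior $p(m|\mathbf u)=c_mK(d_m(\mathbf u))/p(\mathbf u)$, so

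$$Q(\mathbf v|\mathbf u)=\sum_m p(m|\mathbf u)\log\big(c_mK(d_m(\mathbf v))\big).$$

We set $\log0=-\infty$ and read a logarithmic term with zero coefficient as 0. Write $s_m=d_m(\mathbf u)$ and $t_m=d_m(\mathbf v)$, and compare three sums, the last of which defines $G$:

$$\begin{aligned}
p(\mathbf v)-p(\mathbf u)&=\sum_m c_m\,\big(K(t_m)-K(s_m)\big),\\
p(\mathbf u)\big(Q(\mathbf v|\mathbf u)-Q(\mathbf u|\mathbf u)\big)&=\sum_m c_m\,K(s_m)\log\frac{K(t_m)}{K(s_m)},\\
G(\mathbf v|\mathbf u)&=\sum_m c_m\,K'(s_m)(t_m-s_m).
\end{aligned} \tag{3}$$

For every kernel, $G(\cdot|\mathbf u)$ is a quadratic that vanishes at $\mathbf u$ and has gradient $\mathbf A(\mathbf u)(\mathbf f(\mathbf u)-\mathbf v)$. Its unique maximiser is therefore $\mathbf f(\mathbf u)$.

**M step.** For the Gaussian kernel $\log K$ is affine, so the second and third sums agree term by term. Hence $\mathbf f(\mathbf u)$ is the unique maximiser of $Q(\cdot|\mathbf u)$. This proves part 1, and (G) for this kernel.

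For every kernel, the inequality $z-1\ge\log z$ shows that the first sum dominates the second term by term. Thus (G) implies *strict ascent*:

$$p(\mathbf f(\mathbf u))>p(\mathbf u)\quad\text{whenever }\mathbf f(\mathbf u)\neq\mathbf u. \tag{4}$$

## 3 The non-Gaussian step as a generalised EM step

For a general kernel, the M-step equation $\nabla_{\mathbf v}Q=\mathbf 0$ reads

$$\sum_{m:\,K(s_m)>0}\frac{K(s_m)}{K(t_m)}\,w_m(\mathbf v)\,\boldsymbol\Sigma_m^{-1}(\boldsymbol\mu_m-\mathbf v)=\mathbf 0.$$

The fixed-point scheme of [6] freezes the scalar coefficients at the current value of $\mathbf v$ and solves the remaining linear equation. At $\mathbf v=\mathbf u$ those coefficients are the $w_m(\mathbf u)$, so the first step gives $\mathbf f(\mathbf u)$. Under (G), this is by definition a generalised EM step.

If $\log K$ is convex, as it is for Student's kernel, then it lies above its tangent at $s$:

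$$K(s)\log\frac{K(t)}{K(s)}\ \ge\ K'(s)(t-s).$$

So the second sum in (3) dominates the third. Since $G(\mathbf f(\mathbf u)|\mathbf u)>0$ when $\mathbf f(\mathbf u)\ne\mathbf u$, condition (G) holds. This proves part 2. The tangent bound is the one familiar from iteratively reweighted least squares (cf. [4]).

If $K$ is merely convex, then $K(t)-K(s)\ge K'(s)(t-s)$, so the first sum dominates the third and (4) still holds. This is the bound of [8, 10].

Convexity alone does not give (G). Let $K(t)=\max(1-t,0)^2$ and $D=1$, with unit variances, centres $-\frac34,\frac34$ and weights $\frac14,\frac34$. Then $f(0)=\frac38$ lies outside the support of the first component, so $Q(f(0)|0)=-\infty$. The same happens with the Epanechnikov kernel.

## 4 Convergence of the iterates

We first prove part 3 by the standard argument for ascent methods (cf. [18, 24]). Under either hypothesis, (4) holds. The iterates stay in the compact set $\{p\ge p(\mathbf x^{(0)})\}\subset\Omega$, where $\mathbf f$ is continuous, and $p(\mathbf x^{(\tau)})$ rises to a limit $p^*$. Any accumulation point $\mathbf z$ satisfies $p(\mathbf z)=p^*=p(\mathbf f(\mathbf z))$, so $\mathbf f(\mathbf z)=\mathbf z$. By compactness, the steps $\mathbf f(\mathbf x^{(\tau)})-\mathbf x^{(\tau)}$ tend to zero. This proves part 3.

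(For the Epanechnikov kernel, take $K'$ to be the right derivative. Then (4) holds by convexity and $\mathbf f$ takes finitely many values, so the iteration reaches a fixed point in finitely many steps.)

Suppose now that the iterates do not converge, and let $L$ be their set of accumulation points. For $\mathbf z\in L$ and every small $\epsilon>0$, they leave the ball of radius $\epsilon$ about $\mathbf z$ infinitely often, with steps tending to zero. Hence $L$ meets the boundary of that ball. It follows that

$$L\text{ is a nonempty set of stationary points with no isolated point.} \tag{5}$$

To prove part 4 we show that (5) is impossible for the Gaussian kernel. In this case $w_m=e^{g_m}$, where $g_m=\log c_m-d_m/2$ is a polynomial in $\mathbf x$. On the other hand, by (1) a stationary point $\mathbf x=\mathbf f(\mathbf x)$ is a rational function of the $w_m$. This is the ridgeline formula of Ray and Lindsay [19], and playing these two facts against each other is the idea of [2, 17, 20]. We use them to produce a determinant that vanishes although its constant term is 1.

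The two results we quote are the following (see [9]).

- *Hilbert basis theorem.* Every nonempty family of ideals in a real polynomial ring in finitely many variables has a maximal member.
- *Newton–Puiseux theorem.* If $F$ is an algebraically closed field of characteristic 0, then so is the field $\bigcup_{n\ge1}F((w^{1/n}))$ of formal Laurent series in roots of $w$.

Applying the second result $k$ times, starting from $\mathbb C$, gives an algebraically closed field $\mathcal P_k\supset\mathbb R(w_1,\dots,w_k)$. Its elements are formal series in monomials $\mathbf w^{\mathbf a}=w_1^{a_1}\cdots w_k^{a_k}$ with $\mathbf a\in\mathbb Q^k$. By induction on $k$, only finitely many terms of the factors contribute to each coefficient of a product. The operator $\delta_j=w_j\,\partial/\partial w_j$, which multiplies the coefficient of $\mathbf w^{\mathbf a}$ by $a_j$, is a derivation of $\mathcal P_k$.

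**Step 1: functions on a piece of $L$ become series.** For each nonempty relatively open $U\subset L$, let $I(U)$ be the ideal of real polynomials $P$ with $P(\mathbf x,w_1(\mathbf x),\dots,w_M(\mathbf x))=0$ on $U$. Fix $U$ with $I(U)$ maximal in this family. Let $R$ be the real algebra of functions on $U$ generated by $x_1,\dots,x_D,w_1,\dots,w_M$.

The ring $R$ has no zero divisors. Indeed, if $rs=0$ and $r\neq0$, then $s$ vanishes on the nonempty open subset $U'=\{r\ne0\}$ of $U$. Maximality gives $I(U')=I(U)$, so $s=0$.

Since $\mathbf x=\mathbf f(\mathbf x)$ on $U$, Cramer's rule shows that the fraction field of $R$ is generated by the $w_m$ alone. Renumber them so that $w_1,\dots,w_k$ is a maximal algebraically independent subfamily, allowing $k=0$. The fraction field is algebraic over $\mathbb R(w_1,\dots,w_k)$, so we may regard it as a subfield of $\mathcal P_k$. In particular each $g_i\in R$ is now a series, and we define

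$$\Delta=\det\big(\mathbf I-(\delta_jg_i)_{i,j=1}^k\big)\in\mathcal P_k.$$

**Step 2: $\Delta=0$.** For $l=1,\dots,D$, let $P_l(x_l,w_1,\dots,w_k)=0$ be the minimal equation of $x_l$ over $\mathbb R(w_1,\dots,w_k)$, with denominators cleared. By minimality, $b_l=\partial P_l/\partial x_l$ is a nonzero element of $R$. The chain rule for $\delta_j$ gives

$$\delta_jx_l=-\frac{w_j}{b_l}\frac{\partial P_l}{\partial w_j},\qquad \delta_jg_i=\nabla g_i^T\,\delta_j\mathbf x. \tag{6}$$

With $b=b_1\cdots b_D\neq0$, these elements and $\Delta$ lie in $R[1/b]$. They can therefore be evaluated at any $\mathbf z\in U$ with $b(\mathbf z)\ne0$.

Fix such a $\mathbf z$. By (5), there are points $\mathbf z_n\to\mathbf z$ in $U\setminus\{\mathbf z\}$ for which $(\mathbf z_n-\mathbf z)/\|\mathbf z_n-\mathbf z\|$ tends to a unit vector $\mathbf e$. Put $\xi_j=\nabla g_j(\mathbf z)^T\mathbf e$. Because $w_j=e^{g_j}$, the derivative of $w_j$ at $\mathbf z$ along $\mathbf e$ is $w_j\xi_j$.

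The smooth function $P_l(x_l,w_1(\mathbf x),\dots,w_k(\mathbf x))$ vanishes at $\mathbf z$ and at every $\mathbf z_n$, so its derivative at $\mathbf z$ along $\mathbf e$ is zero. Thus, at $\mathbf z$,

$$b_le_l+\sum_{j=1}^k\frac{\partial P_l}{\partial w_j}w_j\xi_j=0\quad\text{for all }l,\qquad\text{that is,}\qquad \mathbf e=\sum_{j=1}^k\xi_j\,\delta_j\mathbf x.$$

Since $\mathbf e\neq\mathbf 0$, we have $k\ge1$ and $\boldsymbol\xi\ne\mathbf 0$. Multiplying by $\nabla g_i^T$ and using (6) gives $\xi_i=\sum_j(\delta_jg_i)\xi_j$, so $\Delta(\mathbf z)=0$. Writing $\Delta=r/b^n$ with $r\in R$, we have shown that $rb$ vanishes on all of $U$. Hence $r=0$ and $\Delta=0$.

**Step 3: the constant term of $\Delta$ is 1.** Expanding in principal minors,

$$\Delta=1+\sum_{\emptyset\ne T\subset\{1,\dots,k\}}(-1)^{|T|}\det(\delta_jg_i)_{i,j\in T}.$$

Each minor is multilinear in the series $g_i$, $i\in T$. A choice of one term $\gamma_i\mathbf w^{\mathbf a_i}$ from each of them contributes

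$$\Big(\prod_{i\in T}\gamma_i\Big)\,\det(a_{ij})_{i,j\in T}\;\mathbf w^{\sum_{i\in T}\mathbf a_i}.$$

This affects the constant term only if $\sum_{i\in T}\mathbf a_i=\mathbf 0$. But then the rows of $(a_{ij})_{i,j\in T}$ sum to zero, and the contribution vanishes. (This is the classical fact that a Jacobian has no residue [12, 21].) So $\Delta$ has constant term 1, contradicting step 2.

Thus (5) cannot occur, and Gaussian mean shift converges from every start. This proves part 4.

## 5 Order of convergence

We now prove part 5, so let $K$ be $C^2$. As in [6], the rate comes from linearising $\mathbf f$. Let $\mathbf x^*\in\Omega$ be stationary, let $\mathbf H$ be the Hessian of $p$ and $\mathbf J$ the Jacobian of $\mathbf f$ there, and write $\mathbf A=\mathbf A(\mathbf x^*)$. Differentiating (2) gives $\mathbf H=\mathbf A(\mathbf J-\mathbf I)$. Differentiating $p$ twice gives $\mathbf H=\mathbf S-\mathbf A$, where

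$$\mathbf S=4\sum_m c_mK''(d_m(\mathbf x^*))\,\mathbf q_m\mathbf q_m^T,\qquad \mathbf q_m=\boldsymbol\Sigma_m^{-1}(\mathbf x^*-\boldsymbol\mu_m).$$

Therefore

$$\mathbf J=\mathbf I+\mathbf A^{-1}\mathbf H=\mathbf A^{-1}\mathbf S,\qquad \mathbf f(\mathbf x)-\mathbf x^*=\mathbf J(\mathbf x-\mathbf x^*)+o(\|\mathbf x-\mathbf x^*\|). \tag{7}$$

The matrix $\mathbf J$ is self-adjoint for the inner product defined by $\mathbf A$. Its eigenvalues are nonnegative if $K$ is convex, and less than 1 if $\mathbf H$ is negative definite. When both hold, each step near $\mathbf x^*$ multiplies the $\mathbf A$-norm of the error by a factor between $\lambda_{\min}-o(1)$ and $\lambda_{\max}+o(1)$, with $\lambda_{\max}<1$. So convergence is at least linear. It is exactly linear if also $K''>0$ and the $\mathbf q_m$ span $\mathbb R^D$, unless an iterate lands on $\mathbf x^*$. For the Gaussian kernel with $\boldsymbol\Sigma_m=\sigma^2\mathbf I$, (7) is the local covariance formula of [6]:

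$$\mathbf J=\sigma^{-2}\sum_m p(m|\mathbf x^*)(\boldsymbol\mu_m-\mathbf x^*)(\boldsymbol\mu_m-\mathbf x^*)^T.$$

It remains to show that degeneracy is exceptional. Write (1) as $\mathbf f(\mathbf x)=\mathbf F(\mathbf w(\mathbf x))$, where $\mathbf w=(w_1,\dots,w_M)$, and put $h_m=w_m/\pi_m$. Neither $\mathbf F$ nor $h_m$ depends on the weights. Define a $C^1$ map $\boldsymbol\Phi$ by

$$\Phi_m(\boldsymbol\omega)=\omega_m/h_m(\mathbf F(\boldsymbol\omega))$$

on the open subset of $(0,\infty)^M$ where the denominators are positive.

Suppose that $\mathbf x^*$ is degenerate and all $h_m(\mathbf x^*)>0$. By (7), $\mathbf J\mathbf e=\mathbf e$ for some $\mathbf e\ne\mathbf 0$. Near $\mathbf x^*$ we have

$$\Phi_m(\mathbf w(\mathbf x))=\pi_m\,h_m(\mathbf x)/h_m(\mathbf f(\mathbf x)).$$

At $\mathbf x^*$ the right-hand side equals $\pi_m$ and has zero derivative along $\mathbf e$. The derivative of $\mathbf w$ along $\mathbf e$ is nonzero, since that of $\mathbf F\circ\mathbf w$ is $\mathbf e$. Hence $\boldsymbol\pi$ is a critical value of $\boldsymbol\Phi$.

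By Sard's theorem, the critical values of a $C^1$ map from an open subset of $\mathbb R^M$ to $\mathbb R^M$ form a null set. Here they form a cone, because $\boldsymbol\Phi(t\boldsymbol\omega)=t\boldsymbol\Phi(\boldsymbol\omega)$, so they are also null within the simplex of weights. If some $h_m(\mathbf x^*)$ vanish, those components contribute nothing to $\nabla p$ or $\mathbf H$ at $\mathbf x^*$. This case is covered by applying the same argument to each of the finitely many subfamilies of components.

For almost all weights, then, every stationary point in $\Omega$ is nondegenerate and hence isolated. This excludes (5) and completes the proof of the theorem.

## 6 Conclusion

The EM interpretation, its generalised form and the ascent property all come from the three sums in (3). Convergence of the Gaussian iterates then requires only that every nonempty set of stationary points have an isolated point. That is weaker than the finiteness proved in [2, 17, 20], and it can be proved directly. A limit of secants takes the place of an analytic arc, and the constant term of a determinant takes the place of Ax's theorem.

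## A Whether the limit is a mode

The assertion in [6] that Gaussian mean shift reaches a *mode* from almost every start fails for some weights. Take $D=1$, unit variances, centres $\pm\sqrt2$ and weights proportional to $e^{\pm\beta}$. Then $f(x)=\sqrt2\tanh(\sqrt2x+\beta)$ is increasing and $f'=2-f^2$. Choose $\beta$ so that $f(1)=1$. Then $f'<1$ on $(1,\infty)$ and $f'>1$ just to the left of 1, so $f(x)<x$ in both regions. By (2), the point 1 is not a mode. Yet every start in $(1,\infty)$ converges to it.

The following version is true. *If $K$ is convex and analytic on $[0,\infty)$, as the Gaussian and Student kernels are, then the starts that converge to a point where $\mathbf H$ has a positive eigenvalue form a null set.* By part 5, for such kernels and almost all weights, almost every start converges to a mode, at least linearly.

Results of this type usually assume that the iteration map has a nonsingular Jacobian [13], which may fail here. We combine the standard invariant-cone argument with a rank count. Note that $K>0$ by analyticity, so $\mathbf f$ is analytic on $\mathbb R^D$.

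Let $\mathbf x^*$ be a stationary point where $\mathbf H$ has a positive eigenvalue. By (7), $\mathbf J$ has eigenvalues above 1. Write the least of them as $1+5\epsilon$. Split each vector as $\mathbf e=\mathbf e_++\mathbf e_-$ according to the eigenvalues above 1 and those in $[0,1]$. Using the $\mathbf A$-norm, let $C$ be the open cone $\|\mathbf e_+\|>\|\mathbf e_-\|$. If $\|\mathbf T-\mathbf J\|\le\epsilon$ and $\mathbf e\in C$, then $\|\mathbf e\|\le2\|\mathbf e_+\|$ gives

$$\|(\mathbf T\mathbf e)_+\|\ge(1+3\epsilon)\|\mathbf e_+\|,\qquad \|(\mathbf T\mathbf e)_-\|\le(1+2\epsilon)\|\mathbf e_+\|. \tag{8}$$

Choose an open ball $B$ about $\mathbf x^*$ on which $\|\mathrm D\mathbf f-\mathbf J\|\le\epsilon$, and let $W$ be the set of points whose whole orbit lies in $B$. No difference of two points of $W$ lies in $C$. Otherwise (8), applied to averages of $\mathrm D\mathbf f$ along segments, would drive their orbits arbitrarily far apart.

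Let $r_n$ be the maximal rank of the Jacobian $\mathrm D\mathbf f^n$ of the $n$th iterate. It is nonincreasing in $n$, and by analyticity it is attained almost everywhere. The sets $X_n=(\mathbf f^n)^{-1}(W)$ increase with $n$. Suppose one has positive measure, and take $n$ so large that also $r_n=r_{2n}$. Choose a Lebesgue density point $\mathbf x\in X_n$ at which $\mathrm D\mathbf f^{2n}$ has rank $r_{2n}$, and put $\mathbf z=\mathbf f^n(\mathbf x)\in W$.

Since $\mathrm D\mathbf f^{2n}(\mathbf x)=\mathrm D\mathbf f^n(\mathbf z)\,\mathrm D\mathbf f^n(\mathbf x)$ and $r_n=r_{2n}$, the matrices $\mathrm D\mathbf f^{2n}(\mathbf x)$ and $\mathrm D\mathbf f^n(\mathbf z)$ have the same range. Every direction is a limit of secant directions of $X_n$ at the density point $\mathbf x$, and $\mathbf f^{2n}(X_n)\subset W$, so this range misses $C$. But by (8), $\mathrm D\mathbf f^n(\mathbf z)$ maps $C$ into $C$, a contradiction.

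So every $X_n$ is null, and hence so is the set of starts with a limit in $B$. Countably many such balls cover all the points $\mathbf x^*$ in question, which proves the claim.
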